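# HOW MUCH INTERACTION DOES IT TAKE FOR LOCAL CREDIT TO HARM A SHARED POLICY GRADIENT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging a critic over teammates lowers the variance of every agent's gradient term, yet under parameter sharing it can inflate the variance of their sum without bound. We determine how strongly a payoff must couple the agents for this to happen. Let $k$ be the mean interaction order of the payoff and $m$ the expected number of agents that do not play their most likely action. In one-step games with finite actions, heterogeneous policies, and any sharing pattern with well-conditioned scores, the threshold is $k\approx m$. Below it, the worst-case ratio of corrected to raw variance has order $m\sqrt{k}/(m-k)^2$, with matching upper and lower bounds. Every pairwise payoff therefore gains a factor of order $m$, and harm first becomes possible at distance of order $m^{3/4}$ from the threshold. Conversely, every policy with $m\ge5$, other than a team of fair coins, admits a sharing pattern with unbounded harm at $k<m+2$. When teammates are sampled, $\Theta(k)$ independent proposals or $\Theta(k^2)$ common proposals are necessary and sufficient for $k\le m/2$, however large the team.

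## 1 INTRODUCTION

Teammate marginalization replaces the team advantage in each agent's gradient term by its conditional mean given that agent's action (Jafferjee et al., 2025). Anonymous (2027) showed that this step can backfire when the agents share parameters. At every team size, some bounded payoff makes the summed gradient arbitrarily noisier. For identical Bernoulli agents, their numerical evaluation finds a harmful payoff for more than half of all policies, at each team size from 2 to 128.

These statements range over all payoff tables, and the main witness is the reciprocal of the team's total score. Payoffs used in practice are often much simpler, such as sums of pairwise terms or monotone mixtures of individual utilities. We therefore ask: *How complex must a payoff be before local credit can harm the shared gradient?*

The answer is that its interactions must involve, on average, about as many agents as are exploring. The reason is an uncertainty principle. The raw gradient is quiet only if the advantage concentrates on joint actions whose scores nearly cancel, and a function of low interaction order cannot concentrate there. The contributions are:

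- **A guarantee under general sharing.** We bound the variance ratio for heterogeneous policies, any finite action sets, and any number of parameters. A second bound has explicit constants and assumes only bounded scores.
- **A sharp threshold and rate.** Policy by policy, unbounded harm is possible within two units of the threshold. One explicit family matches the upper bound at every order $1\le k\le m-1$.
- **The cost of sampling teammates.** The required number of proposals is linear in $k$ when agents draw separately and quadratic when they reuse the same draws.

## 2 Related Work

**Local credit and parameter sharing.** Variance guarantees for marginalized or counterfactual signals usually concern one agent or one parameter block (Ranganath et al., 2014; Kuba et al., 2021; Jafferjee et al., 2025; Yang and Liu, 2026), or assume orthogonal scores (Wu et al., 2018). Zhao et al. (2026) show that an exact action value can be far from the best control variate under sharing, and derive a further correction. Glasserman (1993) gives positive-correlation conditions under which conditioning summands along a filtration reduces variance.

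The closest work is Anonymous (2027), whose estimator and payoff-uniform viewpoint we adopt. Its guarantees cover identical Bernoulli agents with one logit. Its Proposition 8 uses a payoff supported where the total score vanishes, a device that we reuse.

**Interaction order and uncertainty principles.** Our $k$ is the mean dimension of Liu and Owen (2006), or total influence divided by variance (O'Donnell, 2014). Pervez (2018) relates REINFORCE to Fourier coefficients. Uncertainty principles on the Boolean cube appear in Polyanskiy and Samorodnitsky (2019) and Coladangelo et al. (2026). We need one for multiplication by a vector-valued score on a general product space. Its proof combines Heisenberg's commutator argument with coordinate resampling (Efron and Stein, 1981). A second lemma adapts the characteristic-function method of Esseen (1966).

## 3 Problem Setup: Interaction and Exploration

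**The two estimators.** Agents $i=1,\dots,n$ draw independent actions $a_i\sim\pi_i$. Each action set is finite, has at least two elements, and is the support of $\pi_i$. The scores $S_i(a_i)=\nabla_\theta\log\pi_{i,\theta}(a_i)$ lie in one parameter space and have mean zero. Every centered family arises in this way, from $\pi_{i,\theta}\propto\pi_ie^{\theta\cdot S_i}$ at $\theta=0$. Thus the scores encode an arbitrary sharing pattern.

For a nonconstant payoff $Q(\mathbf a)$, put $F=Q-\mathbb EQ$, $f_i=\mathbb E[F\mid a_i]$, and $T=\sum_iS_i$. With an exact critic and the value baseline, the raw and marginalized gradients are

$$X=TF,\qquad W=\sum\nolimits_iS_if_i .$$

They have the same mean. We compare them by $\mathcal V=\operatorname{tr}\operatorname{Cov}$. Conditionally centered outcome noise adds the same covariance to both, so we omit it.

**Interaction order.** Let $\mathbb E_i$ average over $a_i$ alone, and define

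$$k=\frac{\sum_i\mathbb E(Q-\mathbb E_iQ)^2}{\operatorname{Var}Q}.$$

The differences $Q-\mathbb E_iQ$ are the counterfactual advantages of Foerster et al. (2018), so $k$ can be estimated without gradients. It equals the variance-weighted mean size of the terms in the ANOVA decomposition of $Q$. Hence $k\ge1$, and $k\le q$ whenever $Q$ is a sum of terms that each involve at most $q$ agents.

**Exploration and conditioning.** The expected number of exploring agents is

$$m=\sum\nolimits_i\big(1-\max\nolimits_a\pi_i(a)\big).$$

Let $\delta>0$ and $D$ be the smallest and largest values of $|S_i(a)-S_i(a')|$ over all $i$ and $a\ne a'$, and set $\kappa=D/\delta$. Tabular softmax and Bernoulli-logit policies have $\kappa=1$, however sharp they are. Finally, write $b=\max_{i,a}|S_i(a)|$, $\Sigma=\operatorname{Cov}(T)$, and $\tau=\operatorname{tr}\Sigma$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

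## 4 When Is a Payoff Too Simple to Cause a Reversal?

Theorem 1 gives the upper bound, and Theorem 2 shows that its threshold and rate are both optimal.

**Theorem 1** (Interaction below exploration is safe)**.** *If $m-k>C(\kappa^2-1)\sqrt m$, then $\mathcal V(X)>0$ and*

$$\frac{\mathcal V(W)}{\mathcal V(X)}\le C\kappa^5\,\frac{m\sqrt k}{(m-k)^2}. \tag{1}$$

*In particular, $\mathcal V(W)\le\mathcal V(X)$ whenever $k\le m-C\kappa^{5/2}m^{3/4}$.*

For $\kappa=1$, the hypothesis is simply $k<m$. The constants do not depend on the numbers of agents, actions, or parameters, or on the smallest action probability. Some dependence on $\kappa$ is unavoidable: shrinking all but two agents' scores toward zero preserves a two-agent reversal at any $m$.

**Theorem 2** (The threshold and the rate are sharp)**.**

*(a) Take any policies with $m\ge5$ that are not all fair coins. There are scores with $\kappa=1$, and payoffs with $k<m+2$ and nonzero gradient, for which $\mathcal V(W)/\mathcal V(X)$ is arbitrarily large.*

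*(b) For every sufficiently large half-integer $m$ and every real $k\in[1,m-1]$, there is a game with these values of $m$ and $k$, one shared parameter, $\kappa=1$, and nonzero gradient, in which*

$$\frac{\mathcal V(W)}{\mathcal V(X)}\ge c\,\frac{m\sqrt k}{(m-k)^2}.$$

*(c) For every integer $q\ge2$, there are games with $\kappa=1$ and $m$ arbitrarily close to $q$ in which $Q$ is a sum of $q$-agent terms and $\mathcal V(X)=0<\mathcal V(W)$.*

Part (b) shows that the window $m^{3/4}$ has the right order. Part (c) shows that the threshold constant does not improve if one bounds the largest interaction instead of the mean one.

The obstruction of Anonymous (2027, Theorem 1) has $m<2/3$ at every team size. Theorem 1 shows that, at bounded $\kappa$, a reversal with large $m$ needs interactions of order nearly $m$. Moreover, $1-m/n$ is the mean maximum action probability, with which reversals tend to become more frequent in their training runs. That agreement is only qualitative, since their teams are too small for our constants.

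**Proposition 3** (An explicit condition)**.** *For arbitrary action spaces, bounded scores, and square-integrable $Q$, the condition $\tau\ge16kb^2$ implies*

$$\mathcal V(X)\ge\frac{\tau\operatorname{Var}Q}{16k},\qquad \mathcal V(W)\le\frac{16kb^2}{\tau}\,\mathcal V(X).$$

*If $16k\,S_i(a)^{\mathsf T}\Sigma^{+}S_i(a)\le1$ for all $i,a$, then $\operatorname{Cov}(W)\preceq\operatorname{Cov}(X)$.*

For example, if $n$ agents share a Bernoulli$(p)$ policy with $p\le1/2$, every pairwise payoff is safe once $n\ge32(1-p)/p$.

**Corollary 4** (Three standard models)**.**

*(a) For softmax networks with trainable output biases, shared or not, every payoff with $k<m$ satisfies $\mathcal V(W)/\mathcal V(X)\le Cb^2m\sqrt k/(m-k)^2$.*

*(b) Let identical agents share one tabular softmax policy $\pi$, and put $\gamma=n(1-\sum_a\pi(a)^2)$. Then (1) holds with $\gamma$ in place of $m$ for every $k<\gamma$. If $n\pi$ is integral and $\pi$ is not a fair coin, some payoff with $k=\gamma$ has $\mathcal V(X)=0<\mathcal V(W)$.*

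*(c) Suppose $Q\in[0,1]$ is a nondecreasing function of utilities $u_i(a_i)$, as in QMIX (Rashid et al., 2018). Then $k\le\sqrt{2m/\operatorname{Var}Q}$. If $\kappa$ is bounded and $\operatorname{Var}Q$ is bounded away from zero, the variance ratio is therefore $O(m^{-3/4})$.*

In the shared-Bernoulli model, part (b) places the threshold at $k=2np(1-p)$.

## 5 Realization: How Many Teammate Proposals Are Needed?

In practice, $f_i$ is replaced by the average $\widehat f_i$ of $F(a_i,\widetilde{\mathbf a}_{-i})$ over $K$ iid on-policy proposals, drawn independently of $\mathbf a$. The estimator is

$$G_{\lambda,K}=(1-\lambda)X+\lambda\sum\nolimits_iS_i\widehat f_i .$$

Proposals are *independent* if each agent draws its own. They are *common* if all agents reuse the same $K$ joint actions.

**Theorem 5** (Linear and quadratic proposal budgets)**.** *Let $k\le m/2$ and $m\ge C\kappa^{10}$. Then $\mathcal V(G_{\lambda,K})\le\mathcal V(X)$ for all $\lambda\in[0,1]$, provided that*

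$$K\ge C\kappa^4k\quad\text{(independent)}\qquad\text{or}\qquad K\ge C\kappa^4k^2\quad\text{(common)}.$$

*Conversely, take the games of Theorem 2(b) with $2\le k\le m/2$. For all $\lambda\ge1/2$, they have $\mathcal V(G_{\lambda,K})>\mathcal V(X)$ if $K\le ck$ (independent) or $K\le ck^2$ (common).*

Both directions cover the locally optimal coefficient $K/(K+1)$. Anonymous (2027, Appendix D.2) gives an example in which common draws preserve a useful cancellation. In the worst case over payoffs, however, common draws cost an extra factor $k$ in critic queries.

## 6 Conclusion

With well-conditioned scores, exact local credit can harm a shared gradient only if the payoff's interaction order nearly reaches the number of exploring agents. Well below that point, it reduces variance by a factor of order at least $m/\sqrt k$. The results concern one decision step with an exact critic and the value baseline. They apply conditionally at each state of a Markov game, but do not control cross-time covariance. The dependence on $m$ and $k$ is sharp; we have not optimized the constants or the powers of $\kappa$.

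## APPENDIX ROADMAP

Appendix A bounds the raw variance from below, and Appendix B bounds the part of the payoff that survives marginalization. Appendix C combines the two. Appendix D gives the extremal games, and Appendix E treats sampled teammates.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. Except in the explicit constructions, we normalize $\|F\|=1$. Put

$$V=\mathcal V(X),\quad \mu=\mathbb EX,\quad R_i=F-\mathbb E_iF,\quad d_i=\|R_i\|,\quad \tau_i=\|S_i\|^2,\quad \alpha=\sum\nolimits_i\|f_i\|^2 .$$

Thus $\sum_id_i^2=k$. Since $\sum_if_i$ is the projection of $F$ onto additive functions, $\alpha\le1$, and $|\mathbb E[FZ]|\le\sqrt\alpha\,\|Z\|$ for every centered additive vector $Z$.

Let $a_i'$ be an independent copy of $a_i$, and let $\mathbb E'$ average over it. A superscript $i$ means that $a_i$ is replaced by $a_i'$. Set $\Delta_i=S_i(a_i)-S_i(a_i')$ and $\gamma=\sum_i\Pr(a_i\ne a_i')$. Using $2\tau_i=\|\Delta_i\|^2$ and the independence of the terms of $W$, we have

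$$m\le\gamma\le2m,\qquad \tfrac12\delta^2m\le\tau\le D^2m,\qquad b\le D,\qquad \mathcal V(W)\le b^2\alpha. \tag{2}$$

## A An Uncertainty Principle for the Raw Gradient

**Purpose and proof idea.** A payoff of low order changes little when one action is resampled, whereas $T$ moves by $\Delta_i$. Their product must therefore fluctuate. Pairing the change with an antisymmetric kernel makes this quantitative.

**Lemma 6** (Exchange inequality)**.** *Let $v_i=v_i(a_i,a_i')$ be bounded vectors with $v_i(a,a')=-v_i(a',a)$. Put $U_i=\mathbb E'v_i$ and $U=\sum_iU_i$. Then*

$$\sum\nolimits_i\mathbb E[FF^i\,v_i\cdot\Delta_i]+2\mu\cdot\mathbb E[FU]\le2\Big((2k+1)\,V\sum\nolimits_i\|v_i\|^2\Big)^{1/2}.$$

*Proof. Step 1 (an identity).* Let $A=\sum_i\mathbb E'[v_iF^i]$. We have $FF^i\Delta_i=XF^i-X^iF$. Exchanging $a_i$ and $a_i'$ gives

$$\sum\nolimits_i\mathbb E[FF^i\,v_i\cdot\Delta_i]=2\,\mathbb E[X\cdot A],\qquad \mathbb EA=-\mathbb E[FU].$$

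The left side of the lemma therefore equals $2\,\mathbb E[(X-\mu)\cdot A]$, which is at most $2\sqrt V\|A\|$.

*Step 2 (the norm of $A$).* Since $F^i=\mathbb E_iF+R_i^i$ and $\mathbb E'R_i^i=0$, we can write $A=A_1+A_2$, where

$$A_1=\sum\nolimits_iU_i\,\mathbb E_iF,\qquad A_2=\sum\nolimits_i\mathbb E'[(v_i-U_i)R_i^i].$$

The squared length of the $i$th term of $A_2$ is at most $\mathbb E'|v_i-U_i|^2\cdot\mathbb E_iR_i^2$. The first factor depends only on $a_i$ and the second only on $\mathbf a_{-i}$. Hence

$$\|A_2\|\le\sum\nolimits_i\|v_i-U_i\|\,d_i\le\Big(k\sum\nolimits_i\|v_i-U_i\|^2\Big)^{1/2}.$$

The diagonal terms of $\|A_1\|^2$ sum to at most $\sum_i\|U_i\|^2$. Antisymmetry gives $\mathbb EU_i=0$. Conditioning on all actions other than $a_i,a_j$ then shows that the cross term for $i\ne j$ equals

$$\mathbb E\big[\mathbb E_i\mathbb E_j(U_iR_i)\cdot\mathbb E_i\mathbb E_j(U_jR_j)\big]\le\|U_i\|d_i\,\|U_j\|d_j .$$

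Thus $\|A_1\|^2\le(k+1)\sum_i\|U_i\|^2$. Since $\|U_i\|^2+\|v_i-U_i\|^2=\|v_i\|^2$, Cauchy–Schwarz yields $\|A\|^2\le(2k+1)\sum_i\|v_i\|^2$. □

*Proof of Proposition 3.* Lemma 6 does not use finiteness of the action sets. Take $v_i=\Delta_i$, so that $U=T$, $\mu\cdot\mathbb E[FU]=|\mu|^2$, and $\sum_i\|v_i\|^2=2\tau$. Expanding $|\Delta_i|^2$ gives

$$\begin{aligned}\tfrac12\mathbb E[FF^i|\Delta_i|^2]&=\tau_i(1-d_i^2)+\mathbb E[(\mathbb E_iF)\,|S_i|^2R_i]-\|\mathbb E_i(S_iR_i)\|^2\\&\ge\tau_i-b\sqrt{\tau_i}\,d_i-2b^2d_i^2 .\end{aligned}$$

The sum over $i$ is at least $\tau-b\sqrt{\tau k}-2b^2k\ge5\tau/8$. Lemma 6 now gives

$$V\ge\frac{25\,\tau}{128(2k+1)}\ge\frac{\tau}{16k}.$$

The ratio bound follows from $\mathcal V(W)\le b^2$.

For the last claim, the hypothesis implies $16k(u\cdot S_i)^2\le u^{\mathsf T}\Sigma u$ for every vector $u$. Apply the ratio bound to the scalar scores $u\cdot S_i$. □

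## B A Quiet Raw Gradient Has Little Additive Signal

**Purpose and proof idea.** The trivial bound $\alpha\le1$ cannot give the sharp threshold. If $V$ is small, then $F$ is close to $\mu/T$ outside a thin slab around $T=0$. Additive functions have little mass in that slab and little correlation with $1/T$ outside it.

**Lemma 7** (Additive weight)**.** *We have $\alpha\le C(\sqrt V+b)/\sqrt\tau$.*

*Proof.* We first treat scalar scores with $\operatorname{Var}T=\sigma^2$ and $\sum_j\mathbb E|S_j|^3\le L\sigma^2$, and prove

$$\alpha\le Cr/\sigma,\qquad r:=4L+\sqrt V. \tag{3}$$

We may assume $r\le\sigma$ and $\alpha>0$. Put $g_j=f_j/\sqrt\alpha$ and $G=\sum_jg_j$. Then $\sum_j\|g_j\|^2=1$ and $\mathbb E[FG]=\sqrt\alpha$.

*Step 1 (Fourier decay).* Let $\phi_j(s)=\mathbb Ee^{\mathrm isS_j}$ and $\Lambda(s)=\sum_j(1-|\phi_j(s)|^2)$. A product of all but at most two of the $|\phi_j|$ is bounded by $e^{1-\Lambda/2}$. Since $g_j$ is centered,

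$$|\mathbb E[g_je^{\mathrm isS_j}]|\le\|g_j\|(1-|\phi_j|^2)^{1/2}.$$

Expanding $G$ and $G^2$ and applying Cauchy–Schwarz gives

$$|\mathbb E[Ge^{\mathrm isT}]|\le\sqrt\Lambda\,e^{1-\Lambda/2},\qquad |\mathbb E[G^2e^{\mathrm isT}]|\le(1+\Lambda)e^{1-\Lambda/2}.$$

For $|s|\le1/(2L)$, the bounds $1-\cos x\ge x^2/2-|x|^3/6$ and $\mathbb E|\Delta_j|^3\le8\,\mathbb E|S_j|^3$ give

$$\Lambda(s)=\sum\nolimits_j\mathbb E(1-\cos s\Delta_j)\ge s^2\sigma^2/3 .$$

Because $2/r\le1/(2L)$, it follows that

$$\int_{-2/r}^{2/r}|\mathbb E[G^\ell e^{\mathrm isT}]|\,ds\le C/\sigma,\qquad\ell=1,2. \tag{4}$$

*Step 2 (splitting at the slab).* Define

$$w(t)=r\int_0^{1/r}\cos(st)\,ds,\qquad h(t)=\int_0^{1/r}(1-rs)\sin(st)\,ds .$$

Integration by parts shows that $w(t)+th(t)=1$. Both functions have the form $\int_{-1/r}^{1/r}\psi(s)e^{\mathrm ist}ds$, with $|\psi|\le r/2$ for $w$ and $|\psi|\le1/2$ for $h$. By convolution, $w^2$ and $h^2$ have the same form on $[-2/r,2/r]$, with bounds $r/2$ and $1/(2r)$. Equation (4) therefore gives

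$$\|Gw(T)\|^2\le\frac{Cr}{\sigma},\qquad\|Gh(T)\|^2\le\frac{C}{r\sigma},\qquad|\mathbb E[Gh(T)]|\le\frac C\sigma .$$

Multiply $F=Fw(T)+(X-\mu)h(T)+\mu h(T)$ by $G$ and take expectations. Using $\sqrt V\le r$, we obtain

$$\sqrt\alpha\le C\sqrt{r/\sigma}+C|\mu|/\sigma. \tag{5}$$

*Step 3 (the mean).* For independent centered summands, the Berry–Esseen theorem states that

$$\sup\nolimits_x|\Pr(T\le x\sigma)-\Phi(x)|\le\sigma^{-3}\sum\nolimits_j\mathbb E|S_j|^3 ,$$

where $\Phi$ is the standard normal distribution function. (Shevtsova (2010) proves this with the smaller constant $0.56$.) Since $4L\le r\le\sigma$,

$$\Pr(|T|\le r)\ge0.68\,r/\sigma-2L/\sigma\ge r/(6\sigma).$$

On this event, $|\mu|\le|X-\mu|+r|F|$. Taking $L^2$ norms gives $|\mu|\sqrt{r/(6\sigma)}\le2r$. Substituting into (5) proves (3).

*Step 4 (vector scores).* Consider the scalar scores $\zeta\cdot S_j$ for a standard Gaussian vector $\zeta$. Their total variance $\sigma_\zeta^2=\zeta^{\mathsf T}\Sigma\zeta$ has mean $\tau$ and second moment at most $3\tau^2$. By the Paley–Zygmund inequality, $\sigma_\zeta^2\ge\tau/2$ with probability at least $1/12$.

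Averaged over $\zeta$, the quantity $\operatorname{Var}(\zeta\cdot X)$ equals $V$, and $\sum_j\mathbb E|\zeta\cdot S_j|^3$ is at most $2b\tau$. Each exceeds 30 times its bound with probability at most $1/30$. Since $2/30<1/12$, some $\zeta$ has $\sigma_\zeta^2\ge\tau/2$ and $\operatorname{Var}(\zeta\cdot X)\le30V$, and admits $L=120b$. The number $\alpha$ does not depend on the scores, so (3) for this $\zeta$ proves the lemma. □

## C The Upper Bound

**Purpose and proof idea.** We choose the kernel in Lemma 6 so that every change of action has weight one. The exploration count then enters through an exact identity.

For any function $F$, we have $\mathbb E[FF^i]=\|F\|^2-\|F-\mathbb E_iF\|^2$ and $\mathbb E[FF^i;a_i=a_i']=\mathbb E[\pi_i(a_i)F^2]$. Subtracting and summing gives

$$\sum\nolimits_i\mathbb E[FF^i;a_i\ne a_i']=\mathbb E\Big[F^2\sum\nolimits_i(1-\pi_i(a_i))\Big]-\sum\nolimits_i\|F-\mathbb E_iF\|^2. \tag{6}$$

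Under our normalization, the right side is at least $m-k$.

*Proof of Theorem 1.* Set $v_i=\Delta_i/|\Delta_i|^2$ when $a_i\ne a_i'$, and $v_i=0$ otherwise. Then $\sum_i\|v_i\|^2\le2m/\delta^2$. With $y=\sqrt V/D$, Lemma 6 and (6) give

$$m-k\le5\kappa\sqrt{mk}\,y-2\mu\cdot\mathbb E[FU].$$

Write $U=T/D^2+\widetilde U$, where $\widetilde U=\sum_i\mathbb E'[v_i-\Delta_i/D^2]$ is centered and additive. Since

$$|v_i-\Delta_i/D^2|\le\delta^{-1}(1-\kappa^{-2})\mathbf 1\{a_i\ne a_i'\},$$

we have $\|\widetilde U\|\le\delta^{-1}(1-\kappa^{-2})\sqrt{2m}$. Also $\mu\cdot\mathbb E[FT]=|\mu|^2\ge0$ and $|\mu|\le D\sqrt{\alpha m}$. Therefore

$$-2\mu\cdot\mathbb E[FU]\le2|\mu|\sqrt\alpha\,\|\widetilde U\|\le3(\kappa-\kappa^{-1})m\alpha .$$

Lemma 7 and (2) give $\alpha\le C_1\kappa(y+1)/\sqrt m$ for an absolute constant $C_1$. Consequently,

$$m-k\le5\kappa\sqrt{mk}\,y+3C_1(\kappa^2-1)\sqrt m\,(y+1).$$

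If $m-k>6C_1(\kappa^2-1)\sqrt m$, the term without $y$ is less than $(m-k)/2$. Hence

$$y\ge\frac{c\,(m-k)}{\kappa^2\sqrt{mk}}>0. \tag{7}$$

Using the bound on $\alpha$ again,

$$\frac{D^2\alpha}{V}\le\frac{C_1\kappa}{\sqrt m}\Big(\frac1y+\frac1{y^2}\Big)\le C\kappa^5\Big(\frac{\sqrt k}{m-k}+\frac{k\sqrt m}{(m-k)^2}\Big)\le C\kappa^5\frac{m\sqrt k}{(m-k)^2}. \tag{8}$$

Together with $\mathcal V(W)\le D^2\alpha$, this proves (1). The last assertion follows from $1\le k<m$. □

*Proof of Corollary 4.* (a) In the bias coordinates, agent $i$ has score $e_{a_i}-\pi_i$, where $e_a$ is a basis vector. These restricted scores have $\kappa=1$ and $D^2=2$. Apply (8) to them. Restoring the other coordinates can only increase $\mathcal V(X)$, while $\mathcal V(W)\le b^2\alpha$ holds for the full scores.

(b) Here $\sum_i(1-\pi(a_i))=\gamma-\pi\cdot T$, and $|\mathbb E[F^2T]|=|\mathbb E[F(X-\mu)]|\le\sqrt V$. Thus (6) is at least $\gamma-k-\sqrt V$. The proof of Theorem 1, with $\kappa=1$, gives $\gamma-k\le C\sqrt{\gamma k}\,y$. So (7) and (8) hold with $\gamma$ in place of $m$. The converse is proved in Appendix D.

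(c) We use the usual influence argument for monotone functions (O'Donnell, 2014). Let $s_i=\operatorname{sign}(u_i(a_i)-u_i(a_i'))$. Monotonicity and $Q\in[0,1]$ give

$$\|Q-\mathbb E_iQ\|^2=\tfrac12\mathbb E(Q-Q^i)^2\le\tfrac12\mathbb E[(Q-Q^i)s_i]=\mathbb E[Q\,\mathbb E's_i].$$

The variables $\mathbb E's_i$ are independent and centered, with total variance at most $\gamma\le2m$. Summing over $i$ gives $k\operatorname{Var}Q\le\sqrt{2m\operatorname{Var}Q}$. □

## D Extremal Games

**Purpose and proof idea.** A centered payoff supported on $\{T=0\}$ has $X=0$. We place such a payoff at the greedy joint action to reach the threshold. Letting the payoff decay geometrically away from $\{T=0\}$ then gives the whole curve.

We use one observation. *For tabular softmax scores and a centered $f\ne0$, the vector $S_1f$ is constant only if agent 1 is a fair coin.* Indeed, the scores are nonzero, so the constant must be nonzero and all scores must be collinear. This forces two actions. Then $S_1f$ is proportional to $(a_1-p)^2$, which is constant only at $p=1/2$.

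*Proof of Theorem 2(a).* Label the agents so that agent 1 is not a fair coin. Let $\mathbf a^*$ be a greedy joint action, and let $\mathbf a^{**}$ differ from it in exactly coordinates 1 and 2. We use scores $S_i(a)=O_i(e_a-\pi_i)$, where the $O_i$ are linear isometries into a common space. Thus $\kappa=1$.

Choose $O_1,O_2$ so that the vectors $S_i(a_i^{**})-S_i(a_i^*)$, $i=1,2$, are opposite. This is possible because both have length $\sqrt2$. Now consider the lengths

$$\ell_0=|S_1(a_1^*)+S_2(a_2^*)|\le2\sqrt2,\qquad\ell_i=|e_{a_i^*}-\pi_i|\in[1-\pi_i(a_i^*),\sqrt2]\quad(i\ge3).$$

Since $\sum_{i\ge3}\ell_i\ge m-2\ge3$, none exceeds half their total. They are therefore the side lengths of a closed planar polygon, possibly degenerate. Align its first side with $S_1(a_1^*)+S_2(a_2^*)$, and choose $O_i$ to send $e_{a_i^*}-\pi_i$ to the side of length $\ell_i$. Then $T(\mathbf a^*)=T(\mathbf a^{**})=0$.

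Take

$$F=\frac{\mathbf 1\{\mathbf a=\mathbf a^*\}}{\Pr(\mathbf a^*)}-\frac{\mathbf 1\{\mathbf a=\mathbf a^{**}\}}{\Pr(\mathbf a^{**})}.$$

This payoff is centered, $X=0$, and $f_1\ne0$, so $\mathcal V(W)>0$. Its two support points differ in two coordinates, so the left side of (6) vanishes. At both points, $\sum_i(1-\pi_i(a_i))<m+2$. Hence $k<m+2$.

Finally, replace $F$ by $F+\varepsilon\,u\cdot T$, where $\Sigma u\ne0$. Now $X=\varepsilon T(u\cdot T)$ has mean $\varepsilon\Sigma u\ne0$ and vanishes at $\mathbf a^*$, so $0<\mathcal V(X)=O(\varepsilon^2)$. Both $k$ and $\mathcal V(W)$ are continuous in $\varepsilon$. Let $\varepsilon\to0$. □

*Proof of Theorem 2(b). Step 1 (the game).* Write $m=M+1/2$. Take $2M+2$ Bernoulli agents with $p_1=1/4$, $p_2=3/4$, and $p_i=1/2$ otherwise. They share a logit offset, so $S_i=a_i-p_i$. For $0<\rho\le1$, let

$$Z=a_1+a_2-1,\qquad F=Z\rho^{|T|},\qquad J=1+\sum\nolimits_{i\ge3}S_i .$$

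Each of $Z=\pm1$ has probability $3/16$, and given either value, $|T|$ is distributed as $|J|$. Hence

$$\mathbb EF=0,\qquad\|F\|^2=\tfrac38\mathbb E\rho^{2|J|},\qquad f_1=S_1\,\mathbb E\rho^{|J|},\qquad\mathbb EX=\tfrac38\mathbb E[J\rho^{|J|}].$$

The gradient is positive because $\Pr(J=t)\ge\Pr(J=-t)$ for $t\ge1$, strictly at $t=1$.

*Step 2 (its order).* Flipping a fair coin multiplies $F$ by $\rho^{\pm1}$. Each fair coin therefore contributes $(1-\rho)^2/(2(1+\rho^2))$ to $k$. On the support of $F$, flipping agent 1 or 2 sends $F$ to zero, and $\pi_1(a_1)+\pi_2(a_2)=1$. These two agents therefore contribute exactly 1 together. Thus

$$k=1+M\frac{(1-\rho)^2}{1+\rho^2},\qquad m-k+\tfrac12=\frac{2M\rho}{1+\rho^2}. \tag{9}$$

Every $k\in[1,m-1]$ is attained, with

$$\frac{k-1}M\le(1-\rho)^2\le\frac{2(k-1)}M,\qquad\rho\le\frac{3(m-k)}{2M}.$$

*Step 3 (its variances).* Standard binomial estimates give $\Pr(J=t)\le C/\sqrt M$ for all $t$, and $\Pr(J=t)\ge c/\sqrt M$ for integers $0\le t\le\sqrt M$. For integers $0\le t\le\sqrt{M/k}/6$, we have $\rho^{2t}\ge1-2t(1-\rho)\ge1/2$. Therefore $\mathbb E\rho^{|J|}\ge\mathbb E\rho^{2|J|}\ge c/\sqrt k$. Since $\operatorname{Var}(S_1^2)=3/64$,

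$$\|F\|^2\ge c/\sqrt k,\qquad\mathcal V(W)\ge c/k. \tag{10}$$

For the raw gradient,

$$\mathcal V(X)\le\tfrac38\mathbb E[J^2\rho^{2|J|}]\le C\rho^2Mk^{-3/2}. \tag{11}$$

When $k\ge2$, the last step uses $\sum_tt^2\rho^{2|t|}\le4\rho^2/(1-\rho)^3$. When $k<2$, it uses $\mathbb EJ^2=1+M/2$ and $\rho\ge1/2$, valid for $M\ge8$. The ratio is thus at least $c\sqrt k/(\rho^2M)\ge cm\sqrt k/(m-k)^2$. □

*Proof of Theorem 2(c).* Take $2q$ Bernoulli agents with $S_i=a_i-p_i$. Choose the $p_i$ arbitrarily close to $1/2$, with $\sum_ip_i=q$, $p_1=p_2\ne1/2$, and $p_{2j-1}\ne p_{2j}$ for $j\ge2$. The payoff

$$F=\prod\nolimits_{j=1}^q(a_{2j-1}-a_{2j})$$

is centered, expands into $q$-agent terms, and vanishes unless $T=0$. Moreover, $f_1$ is a nonzero multiple of $S_1$, so $\mathcal V(W)>0$. □

*Proof of the converse in Corollary 4(b).* Fix an action $a$ and take

$$F=(\mathbf 1\{a_1=a\}-\mathbf 1\{a_2=a\})\,\mathbf 1\{T=0\},$$

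the categorical form of the witness in Anonymous (2027, Proposition 8). It is centered and has $X=0$. It correlates positively with its first factor, so $f_1\ne0$ by symmetry, and $\mathcal V(W)>0$. No two support points differ in a single coordinate, and $\sum_i(1-\pi(a_i))=\gamma$ on the support. Equation (6) gives $k=\gamma$. □

## E Sampled Teammates

**Purpose and proof idea.** Independent proposal errors add in variance. Common errors also contain a component that adds coherently across agents, and its variance can be $k$ times larger.

*Proof of Theorem 5.* Let $\Xi=\sum_iS_i(a_i)F(a_i,\widetilde{\mathbf a}_{-i})$ use one proposal per agent, and put $N=\|\Xi-W\|^2$. Since $\mathbb E[\Xi\mid\mathbf a]=W$,

$$\mathcal V(G_{\lambda,K})=\mathcal V((1-\lambda)X+\lambda W)+\lambda^2N/K. \tag{12}$$

For independent proposals, $N_{\rm ind}=\sum_i\mathbb E[|S_i|^2\operatorname{Var}(F\mid a_i)]$.

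For a common proposal $\widetilde{\mathbf a}$, the terms of $\Xi$ are independent given $\widetilde{\mathbf a}$. Their conditional means sum to $\Gamma(\widetilde{\mathbf a})$, where $\Gamma=\sum_i\mathbb E_i[S_iF]$. Hence

$$\mathcal V(\Gamma)\le N_{\rm com}\le\|\Xi\|^2\le\sum\nolimits_i\|S_iF\|^2+\|\Gamma\|^2 .$$

The first inequality is Jensen's, applied to $\mathbb E[\Xi-W\mid\widetilde{\mathbf a}]=\Gamma-\mu$.

*Step 1 (sufficiency).* Under the hypotheses, (1) gives $\mathcal V(W)\le V/2$, and (7) gives $V\ge cD^2m/(\kappa^4k)$. Writing $F=\mathbb E_iF+R_i$, we find

$$\sum\nolimits_i\|S_iF\|^2\le2\tau+2b^2k\le3D^2m,\qquad\|\Gamma\|\le\sum\nolimits_i\sqrt{\tau_i}\,d_i\le D\sqrt{mk}.$$

Thus $N_{\rm ind}\le C\kappa^4kV$ and $N_{\rm com}\le C\kappa^4k^2V$. By convexity, (12) is at most $(1-\lambda/2)V+\lambda^2N/K$. This is at most $V$ once $K\ge2N/V$.

*Step 2 (necessity for independent proposals).* By (12), it suffices to bound $N/\mathcal V(X)$ from below. In the game of Theorem 2(b), Equations (10) and (11) give $\mathcal V(X)\le C(M/k)\|F\|^2$. The fair coins alone contribute

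$$N_{\rm ind}\ge\tfrac14\sum\nolimits_{i\ge3}(\|F\|^2-\|f_i\|^2)\ge\tfrac14(2M-1)\|F\|^2\ge ck\,\mathcal V(X).$$

*Step 3 (necessity for common proposals).* The fair coins contribute

$$\Gamma_1=\tfrac14\sum\nolimits_{i\ge3}\big(F|_{a_i=1}-F|_{a_i=0}\big)$$

to $\Gamma$, and $\|\Gamma-\Gamma_1\|\le\|F\|$. Where $T\ne0$, all these differences have the same sign and magnitude at least $(1-\rho)|F|$.

Since $k\le m/2$, Equation (9) gives $\rho\ge1/4$. Together with $\Pr(J=1)\ge\Pr(J=0)$, this implies $\mathbb E[F^2;T\ne0]\ge c\|F\|^2$. Also, $\Gamma_1$ vanishes on $\{Z=0\}$, which has probability $5/8$. Therefore, for $k\ge2$,

$$\mathcal V(\Gamma_1)\ge\tfrac58\|\Gamma_1\|^2\ge cM^2(1-\rho)^2\|F\|^2\ge cMk\|F\|^2 .$$

For large $M$, the triangle inequality gives the same lower bound for $\mathcal V(\Gamma)$, with a smaller constant. Hence $N_{\rm com}\ge ck^2\,\mathcal V(X)$. □
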